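\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\rt}{\leadsto}
\newcommand{\nrt}{\not\leadsto}

\title{\bf Boundary-to-Boundary Motion Planning\\
with Locking Doors is in NL or NP-hard in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the maze puzzles that can be assembled from a fixed finite set of
gadgets. The gadgets are arbitrary, except that the set must include mirror
images and a Locking Door, that is, a single-use one-way passage. In 2D, with
start and goal on the outer boundary, the puzzle is NP-hard if the gadgets can
build an XOR Crossover. Otherwise it is in NL and solvable in linear time.
In 3D the puzzle is NP-hard unless it is always solved by searching the graph
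of initially possible moves. The two criteria differ: some gadgets are
NP-complete in 3D but tractable in 2D, and we give two that are tractable in
2D wherever the start and goal lie. As a by-product, PushPush is NP-complete
even if blocks may be pushed in only one direction.
\end{abstract}

\section{Introduction}

Hardness proofs for motion-planning puzzles are often found in two stages.
One works first in 3D, where corridors pass over each other freely, and then
looks for crossover gadgets that flatten the construction. PushPush is a model
case. It was proved NP-hard in 3D in~\cite{OS99}, and Demaine, Demaine, and
O'Rourke~\cite{DDO00} carried the proof into the plane. On the way they
introduced the \emph{XOR Crossover}, two crossing passages of which only one
may be used, and the \emph{Locking Door}, a one-way passage that seals itself
behind the robot. Their larger aim was to find a nontrivial puzzle that is
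tractable, and confinement to the plane was the restriction they tested.
It did not help there. Many relatives of PushPush are NP-hard in
2D~\cite{DDHO03}, and PushPush and Push-1 are in fact
PSPACE-complete~\cite{DHH04,MIT25,DL25}.

So when does the plane make a puzzle easier? The gadget framework
of~\cite{DGLR18,DHL20} makes this question precise. The classifications in
those papers concern \emph{tunnel} gadgets, whose entrances are paired once
and for all. For reversible deterministic tunnel gadgets the dividing line is
the same in 2D as in 3D. For tunnel gadgets with an acyclic state graph,
Demaine, Hendrickson, and Lynch~\cite{DHL20} separate NL from NP-completeness,
but only when corridors may cross. Particular families of gadgets have since
been proved hard in the plane~\cite{ABD20,Lyn20}.

Here we answer the question for every finite set of gadgets that includes the
Locking Door and is closed under mirror image, with start and goal on the
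outer boundary. The gadgets need not have tunnels, and need not be reversible,
deterministic, or bounded. Everything depends on one property. Suppose some
planar maze has boundary points $x,y,z$ such that a robot placed at $x$ can
reach $y$, a robot placed at $y$ can reach $z$, and yet a robot placed at $x$
cannot reach $z$. Then the gadgets build an XOR Crossover, and the 2D puzzle
is NP-hard. Our main contribution is the converse: \emph{if there is no such
maze, the 2D puzzle is in NL}. One of two algorithms then always works. The
first looks for a path. The second looks for a barrier in the planar dual, and
it succeeds for some gadgets that are NP-hard in 3D. We know of no earlier
classification of gadgets in which the two dimensions differ.

The full statement is Theorem~\ref{thm:main}. For finite-state tunnel gadgets
that may start in any state, Section~\ref{sec:tunnel} reduces it to a finite
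test. Section~\ref{sec:examples} gives examples that separate 2D from 3D, and
shows that the boundary hypothesis cannot simply be dropped.

\section{Problem Classification}
\label{sec:class}

A \emph{gadget} has finitely many \emph{ports} in a cyclic order, and a
nonempty, prefix-closed set of \emph{legal} sequences of \emph{traversals}
$a\to b$ between ports. A state machine with a chosen initial state defines
such a set; this way of describing gadgets follows~\cite{CDD26}. The Locking
Door, or just \emph{door}, has ports $a,b$, and its only nonempty legal
sequence is $a\to b$.\footnote{It is called a dicrumbler in~\cite{CDD26}, and
is not the three-tunnel door of~\cite{ABD20}.}
A \emph{kit} is a finite set of gadgets that contains the door and is closed
under mirror image. Allowing mirror images is the usual
convention~\cite{DHL20}.

A \emph{maze} consists of \emph{junctions} and copies of gadgets from the kit,
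with each port attached by an edge to a junction. A \emph{walk} is a sequence
of traversals, each starting at the junction where the previous one ended,
whose restriction to every gadget is legal. We write $x\rt y$ if some walk,
possibly empty, leads from $x$ to $y$. This always refers to the maze in its
initial condition.

A \emph{module} is a maze drawn in a disk without crossings, respecting the
cyclic orders, together with some \emph{terminals} on the boundary circle.
Each terminal is linked to a junction by a curve that crosses nothing, and
stands for that junction. A module is itself a gadget: the sequence
$(a_1\to b_1)\cdots(a_r\to b_r)$ is legal if walks from $a_i$ to $b_i$ can be
made one after another without resetting the maze. Substituting a module for
the gadget it defines does not change $\rt$. The kit \emph{builds} a gadget if
some module has the same legal sequences, apart from idle traversals $a\to a$.
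We often regard a single gadget as a module, with its own junction on each
port. Then $a\to b$ is legal in it exactly when $a\rt b$.

Fix a kit. Its \emph{3D problem} asks whether $s\rt t$ in a given maze. Its
\emph{2D problem} asks whether $s\rt t$ in a given module with terminals $s$
and $t$, the drawing being specified combinatorially. We sort kits by three
characteristics.

\begin{enumerate}
\item The \emph{static graph} of a maze has the junctions as nodes. It has an
arc from the junction of $a$ to that of $b$ whenever $a\rt b$ in one gadget
taken alone. The kit is \emph{static} if in every maze, planar or not, $\rt$
equals reachability in the static graph.
\item The kit is \emph{transitive} if, for terminals of any module,
\[ x\rt y \ \text{ and }\ y\rt z \quad\text{imply}\quad x\rt z. \]
\item The kit is \emph{flat} if, for terminals $a,b,a',b'$ of any module that
occur in this order, clockwise or counterclockwise,
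\[ a\rt a' \ \text{ and }\ b\rt b' \quad\text{imply}\quad a\rt b'. \]
\end{enumerate}
Every static kit is transitive. We will show that every transitive kit is
static or flat.

\section{Elementary Gadgets}

Failures of transitivity and of flatness each yield a kind of crossover.

\subsection{XOR Crossover}

Our XOR Crossover is the single-use version of the one in~\cite{DDO00}. Its
ports are $a,b,a',b'$ in cyclic order, and its only nonempty legal sequences
are the single traversals $a\to a'$ and $b\to b'$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,scale=0.85]
\draw (-4.2,-0.6) rectangle (-2.2,0.6);
\draw (2.2,-0.6) rectangle (4.2,0.6);
\node at (-3.2,0) {$N_1$};
\node at (3.2,0) {$N_2$};
\node (y1) at (-1.5,0) {$y_1$};
\node (y2) at (1.5,0) {$y_2$};
\node (u) at (0,1) {$u$};
\node (w) at (0,-1) {$w$};
\draw (-2.2,0) -- (y1);
\draw (2.2,0) -- (y2);
\draw[->] (y1) -- (u);
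\draw[->] (y2) -- (u);
\draw[->] (u) -- (w);
\draw[->] (w) -- (y1);
\draw[->] (w) -- (y2);
\draw[->] (-3.2,1.4) -- node[left] {$x_1$} (-3.2,0.6);
\draw[->] (3.2,1.4) -- node[right] {$x_2$} (3.2,0.6);
\draw[->] (-3.2,-0.6) -- node[left] {$z_1$} (-3.2,-1.4);
\draw[->] (3.2,-0.6) -- node[right] {$z_2$} (3.2,-1.4);
\end{tikzpicture}
\caption{An XOR Crossover. Every arrow is a door.}
\label{fig:xor}
\end{figure}

\begin{lemma}
\label{lem:xor}
A kit builds the XOR Crossover if and only if it is not transitive.
\end{lemma}
\begin{pf}
Joining $a'$ and $b$ of an XOR Crossover into one terminal $y$ gives
$a\rt y$ and $y\rt b'$, but $a\nrt b'$.

Conversely, let $N_1$ be a module with $x_1\rt y_1$, $y_1\rt z_1$, and
$x_1\nrt z_1$. Connect it to its mirror image $N_2$ as in
Fig.~\ref{fig:xor}. A robot entering at $x_1$ can go through $y_1,u,w,y_2$ and
leave at $z_2$. It cannot leave at $z_1$ instead: any excursion from $N_1$
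starts and ends at $y_1$, so its moves inside $N_1$ form a walk from $x_1$.
Once it has left at $z_2$, a second traversal would have to enter at $x_2$ and
leave at $z_1$. That needs the door $u\to w$, which has been used. The case of
first entry at $x_2$ is symmetric.
\end{pf}

\subsection{Half-Crossover}

A \emph{Half-Crossover} has entrances $a,b$ and exits $a',b'$, in the cyclic
order $a,b,a',b'$. Each port can be used once, and:
\begin{enumerate}
\item[(H1)] $a\to a'$, $b\to b'$, and $(a\to a')(b\to b')$ are legal;
\item[(H2)] the robot cannot leave at $b'$ before it has entered at $b$.
\end{enumerate}
We call $a\to a'$ the \emph{early} strand and $b\to b'$ the \emph{late} one.
Leakage from $b$ to $a'$ is not excluded.

\begin{lemma}
\label{lem:half}
A transitive kit that is not flat builds a Half-Crossover.
\end{lemma}
\begin{pf}
Take a module that violates flatness, so $a\rt a'$, $b\rt b'$, and
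$a\nrt b'$. Put inward doors on $a,b$ and outward doors on $a',b'$. Then (H2)
holds, and the two single traversals are legal. Now join $a'$ and $b$, outside
the doors, into a terminal $y$. We have $a\rt y$ and $y\rt b'$, so $a\rt b'$
in this module. By (H2), the walk leaves at $a'$ and re-enters at $b$. Hence
$(a\to a')(b\to b')$ is legal.
\end{pf}

Using a mirror image if necessary, we can put a Half-Crossover at any crossing
of two directed curves, with either curve as the early strand.

\section{SAT Reduction}
\label{sec:sat}

Planar NP-hardness from gadgets like the XOR Crossover is
known~\cite{DDHO03,ABD20,Lyn20}, as is the hardness of finding noncrossing
paths in a drawn graph~\cite{KLN91}. We give a short reduction that keeps $s$
and $t$ on the boundary.

\subsection{Lanes}

Given clauses $C_1,\dots,C_m$ in variables $v_1,\dots,v_n$, we draw an acyclic
directed graph with crossings. Divide a rectangle into $m$ horizontal
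\emph{lanes} and $n$ columns. Odd lanes run rightward and even lanes leftward.
On each of the $n+1$ column borders, each lane has a node $U$ (unsatisfied)
above a node $S$ (satisfied).

In lane $j$ and column $i$, both nodes on the entry side have two outgoing
edges, labeled true and false. An edge ends at the $S$ node on the exit side
if it starts at $S$, or if giving its label to $v_i$ satisfies $C_j$.
Otherwise it ends at $U$. The last $S$ of each lane has an edge, outside the
rectangle, to the first $U$ of the next lane. The start $s$ is the first $U$
of lane~1, and the goal $t$ is the last $S$ of lane~$m$.

Two edges \emph{conflict} if they lie in the same column, in adjacent lanes,
and have opposite labels. Give each conflicting pair its own vertical slab of
the column. In that slab the upper edge dips to the border between the lanes,
the lower edge rises to it, and the two cross twice. Apart from this, edges
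stay inside their lanes. Draw them as $x$-monotone curves in general position.

\begin{lemma}
\label{lem:sat}
The formula is satisfiable if and only if some directed path from $s$ to $t$
does not cross itself.
\end{lemma}
\begin{pf}
A path from $s$ to $t$ uses one edge in each column of each lane. Such paths
correspond to choices of an assignment satisfying $C_j$ for each lane $j$.
Two edges cross only if they conflict or share both a lane and a column, and
conflicting edges always cross. So the path is noncrossing exactly when all
$m$ assignments agree.
\end{pf}

The crossings cut the edges into \emph{pieces}. Put a door on each piece and
an XOR Crossover at each crossing. The result is a module of polynomial size
whose walks from $s$ to $t$ are the noncrossing paths. With
Lemma~\ref{lem:xor} this gives:

\begin{theorem}
\label{thm:hard}
The 2D problem of every kit that is not transitive is NP-hard.
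\end{theorem}

\subsection{Pushing in One Direction}

The same drawing sharpens the theorem of~\cite{DDO00}. Recall that in PushPush
all blocks are movable, the robot pushes one at a time, and a pushed block
slides as far as it can. In Push-1 it moves one square. We let the robot walk
in all four directions on a finite board, but push only downward.

\begin{figure}[htbp]
\centering
\begin{minipage}{0.5\textwidth}
\begin{verbatim}
  # x #        # a # b #
  # B y        # B . B #
  # . #        c . . . d
  # # #        # # # # #
\end{verbatim}
\end{minipage}
\caption{A One-Way gadget and a crossing for downward pushes. Both
\texttt{B} and \texttt{\#} are blocks.}
\label{fig:push}
\end{figure}

\begin{theorem}
PushPush and Push-1 are NP-complete in 2D when only downward pushes are
allowed.
\end{theorem}
\begin{pf}
Blocks only descend, so a solution has polynomially many pushes, and both
problems are in NP. For hardness, lay out the drawing with corridors, bending
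them as needed to meet the gadgets of Fig.~\ref{fig:push}. Put the left gadget
at the head of each piece and the right gadget at each crossing. Arrange that
every wall block has another directly above or below it. Then no wall block
ever moves, and each block \texttt{B} moves at most once, by one square.

The left gadget can be passed from $x$ to $y$, and not from $y$ to $x$ before
that. In the right gadget, a first push from $a$ lets the robot reach $d$ and
cuts off $c$ forever. A first push from $b$ lets it reach $c$ and cuts off
$d$. So the robot can follow any noncrossing path.

Conversely, the robot first enters each piece at its tail. At a crossing, the
only outgoing piece it can ever enter is the continuation of the piece from
which it made the first push. Trace back from $t$, leaving each node along the
piece by which it was first reached, and each crossing along the piece of the
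first push. This yields a directed path from $s$ that uses at most one strand
of each crossing. Now apply Lemma~\ref{lem:sat}.
\end{pf}

\section{Kits with Crossovers}
\label{sec:static}

In the next two lemmas the kit is transitive and not flat, and $G$ is one of
its gadgets, regarded as a module. We show that earlier visits to $G$ can
neither open anything new nor close anything that matters.

\subsection{Nothing Opens}

\begin{lemma}
\label{lem:open}
Let $I$ be a set of ports of $G$ such that $a\in I$ and $a\rt b$ imply
$b\in I$. If $(a_1\to b_1)\cdots(a_r\to b_r)$ is legal and every $a_i$ is in
$I$, then every $b_i$ is in $I$.
\end{lemma}
\begin{pf}
Take a counterexample with $r$ least. Then $r\ge2$ and $b_r\notin I$. We
construct a module around $G$, with terminals $x,y,z$, that violates
transitivity.

Outside $G$, draw simple directed curves $\gamma_0$ from $y$ to $a_1$,
$\gamma_i$ from $b_i$ to $a_{i+1}$ for $0<i<r$, and $\gamma_r$ from $b_r$ to
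$z$. Put a door at every end of a curve that meets $G$. Directly after the
first door of $\gamma_1$ put a second door $d$, and link $x$ to the junction
between the two. Add a \emph{return curve} from the head of $d$ to $y$.

Draw these two doors and the link to $x$ first. They cut the annulus around
$G$ without disconnecting it, so everything else can be drawn in general
position without crossing them. At each crossing on $\gamma_r$ put a
Half-Crossover with $\gamma_r$ as the late strand. Make all other crossings
ordinary junctions.

By (H1), $x\rt y$ along the return curve, and $y\rt z$ along
$\gamma_0,\dots,\gamma_r$.

Now start at $x$. The first move uses up $d$, which makes $\gamma_1$ a dead
end. Suppose the robot reaches $b_r$, and stop it when it first does. Each of
its visits to $G$ but the last ended through the first door of one of
$\gamma_2,\dots,\gamma_{r-1}$. So it has made at most $r-1$ visits, all
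starting in $I$, contrary to the choice of $r$. Hence it never reaches $b_r$.
Applying (H2) to the Half-Crossovers along $\gamma_r$ in order, we see that it
never reaches any part of $\gamma_r$. Thus $x\nrt z$.
\end{pf}

\subsection{Nothing Closes}

Call $(a_1\to b_1)\cdots(a_r\to b_r)$ a \emph{chain} of $G$ if $a_i\rt b_i$
for all $i$, and $a_i\nrt b_j$ whenever $i<j$.

\begin{lemma}
\label{lem:close}
Every chain of $G$ is legal.
\end{lemma}
\begin{pf}
We use induction on $r$; the case $r=1$ is immediate. For $r\ge2$, draw simple
curves in general position: $\gamma_0$ from a terminal $x$ to $a_1$,
$\gamma_i$ from $b_i$ to $a_{i+1}$, and $\gamma_r$ from $b_r$ to a terminal
$z$. Route $\gamma_1$ past the boundary and link a terminal $y$ to it there.
Where $\gamma_i$ crosses $\gamma_j$ with $i<j$, put a Half-Crossover with
$\gamma_i$ as the early strand. Put a door on every piece of every curve, and
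number these doors $e_1,e_2,\dots$ in order along $\gamma_0,\dots,\gamma_r$.

By (H1), $x\rt y$. By (H1) and the induction hypothesis for the last $r-1$
traversals, $y\rt z$. So there is a walk from $x$ to $z$. We claim that it
passes the doors in numerical order. Suppose it has passed exactly
$e_1,\dots,e_k$, in order, and is not yet at $z$. There are three cases.
\begin{enumerate}
\item It has entered a Half-Crossover on the early strand. By (H2), its next
door is $e_{k+1}$.
\item It has entered a Half-Crossover on the late strand. The only unused door
leading out is $e_{k+1}$.
\item It has entered $G$ for the $i$th time. Let $I$ be the set of ports $b$
such that $a_l\rt b$ in $G$ for some $l\le i$. By transitivity
Lemma~\ref{lem:open} applies, and the robot stays in $I$. Since we have a
chain, $I$ contains no $b_j$ with $j>i$. The first doors of
$\gamma_1,\dots,\gamma_{i-1}$ are used up. So the next door is the first door
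of $\gamma_i$, which is $e_{k+1}$.
\end{enumerate}
The walk therefore performs the chain in $G$.
\end{pf}

\begin{theorem}
\label{thm:static}
A transitive kit that is not flat is static.
\end{theorem}
\begin{pf}
Take any maze, and let $R$ be the set of junctions reachable from $s$ in the
static graph. No walk from $s$ leaves $R$: the first traversal to do so would
contradict Lemma~\ref{lem:open}, with $I$ the ports of that gadget attached
to $R$. Conversely, take a shortest path from $s$ to $t$ in the static graph.
Its arcs in any one gadget form a chain, or else it could be shortened. By
Lemma~\ref{lem:close} the robot can follow it.
\end{pf}

\section{Kits without Crossovers}
\label{sec:flat}

For a flat kit the static graph may give the wrong answer. Indeed, knowing
$\rt$ among the terminals of a module need not tell us what happens when two
of them are joined; the Switch of Section~\ref{sec:examples} is an example.
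We need a description of a module that does survive such operations.

An \emph{interval} is a set of cyclically consecutive terminals. To
\emph{merge} it is to join its terminals into one, identifying their
junctions. The result is again a module, and every old walk remains a walk.
Merging an empty interval creates a terminal on an isolated junction.

An interval is \emph{closed} if, once it is merged, a robot starting there can
reach no terminal outside it. Closedness is unaffected by merges outside the
interval, and by isolated terminals. We write $AB$ for the union of adjacent
terminals or intervals $A$ and $B$.

\subsection{Three and Four Terminals}

The first two lemmas need only transitivity.

\begin{lemma}
\label{lem:merge}
Let $A,B,K$ be the terminals of a module over a transitive kit. If $AB$ is not
closed, then $A\rt K$ or $B\rt K$ before merging.
\end{lemma}
\begin{pf}
Add a junction $s$, with a terminal between $A$ and $B$. Add parallel doors of
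the four kinds $s\to A$, $A\to s$, $s\to B$, $B\to s$. With enough of them the
robot can imitate a walk from $AB$ to $K$, so $s\rt K$.

Any door into $s$ can be deleted without destroying this property. Say the
door is $A\to s$. Redraw it outside the other doors, subdivide it into two
doors $A\to p\to s$, and make $p$ a terminal. Then $p\rt s$ and $s\rt K$, so
$p\rt K$. A walk from $p$ begins by using up $p\to s$, after which $p$ is a
dead end. The rest of it leads from $s$ to $K$ without the door in question.

Delete the doors into $s$ one at a time. A walk from $s$ to $K$ now steps to
$A$ or $B$ and then stays in the original module.
\end{pf}

We may apply this lemma in a module with more terminals by ignoring the
others.

\begin{lemma}
\label{lem:three}
Let $A,C,B,K$ be the terminals, in cyclic order, of a module over a transitive
kit. Suppose that none of $A,C,B$ reaches $K$, but $ACB$ is not closed. Then
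$AC$ and $CB$ are closed.
\end{lemma}
\begin{pf}
Merge $CB$. By Lemma~\ref{lem:merge} for $C$ and $B$, we have $CB\nrt K$. By
the same lemma for $A$ and $CB$, we have $A\rt K$ in the merged module.
Transitivity now forces $CB\nrt A$. So $CB$ is closed, and by symmetry so is
$AC$.
\end{pf}

From here through Theorem~\ref{thm:barrier}, the kit is transitive and flat.

\begin{lemma}
\label{lem:four}
Let $A,C,B,K$ be the terminals of a module, in cyclic order.
\begin{enumerate}
\item[(a)] Neither $A$ nor $B$ reaches $K$ if and only if $ACB$ is closed, or
both $A$ and $B$ are closed, or both $AC$ and $CB$ are closed.
\item[(b)] $K$ reaches neither $A$ nor $B$ if and only if $K$ is closed, or
both $KA$ and $BK$ are closed, or both $KAC$ and $CBK$ are closed.
\end{enumerate}
\end{lemma}
\begin{pf}
The ``if'' directions hold because no walk leads from a terminal in a closed
interval to a terminal outside it.

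(a) Suppose $A\nrt K$ and $B\nrt K$. If $C\nrt K$, Lemma~\ref{lem:three} gives
the first or third alternative. So let $C\rt K$. By transitivity, neither $A$
nor $B$ reaches $C$. By flatness, $A\rt B$ would give $A\rt K$, and $B\rt A$
would give $B\rt K$. So $A$ and $B$ are closed.

(b) Suppose $K\nrt A$ and $K\nrt B$. If $K\nrt C$, then $K$ is closed. So let
$K\rt C$. Transitivity gives $C\nrt B$, and flatness gives $A\nrt B$. Thus
none of $K,A,C$ reaches $B$. If $KAC$ were not closed, Lemma~\ref{lem:three}
would make $KA$ closed, contradicting $K\rt C$. So $KAC$ is closed, and by
symmetry so is $CBK$.
\end{pf}

\subsection{Gaps}

The terminals of a module cut its boundary circle into \emph{gaps}. For gaps
$f$ and $g$, let $[f,g]$ be the interval passed in going clockwise from $f$ to
$g$; it is empty if $f=g$. Write $f\preceq g$ if $[f,g]$ is closed. This
reflexive relation is the description we want.

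\begin{lemma}
\label{lem:order}
The relation $\preceq$ is transitive.
\end{lemma}
\begin{pf}
Let $f\preceq g\preceq h$, with the three gaps distinct. If their clockwise
order is $f,g,h$, merge $A=[f,g]$, $B=[g,h]$, and $K=[h,f]$ separately.
Neither $A$ nor $B$ reaches $K$, so $AB=[f,h]$ is closed by
Lemma~\ref{lem:merge}. If the order is $f,h,g$, then
$[f,h]=[f,g]\cap[g,h]$. An escape from this intersection would be an escape
from one of the two closed intervals.
\end{pf}

We assemble modules by two operations. To \emph{juxtapose} $N_1$ and $N_2$,
place them side by side in one disk, with a gap $g_1$ of $N_1$ facing a gap
$g_2$ of $N_2$. The two gaps between the terminals of $N_1$ and those of $N_2$
both stand for the identified pair $g_1,g_2$. To \emph{cap} consecutive
terminals $p,q$ of a module with at least three terminals, merge them and
remove the resulting terminal. The gap between them disappears, and the gap
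$h^-$ before $p$ is identified with the gap $h^+$ after $q$.

\begin{lemma}
\label{lem:glue}
After either operation, $\preceq$ is obtained from the old relation or
relations by identifying the two gaps, taking the transitive closure, and
restricting to the surviving gaps.
\end{lemma}
\begin{pf}
In a juxtaposition, an interval is closed exactly when its parts in $N_1$ and
$N_2$ are both closed, where an empty or full part counts as closed. So the
relation within each $N_i$ is unchanged. For $f$ in $N_1$ and $g$ in $N_2$, we
have $f\preceq g$ exactly when $f\preceq g_1$ and $g_2\preceq g$, and
similarly in the other direction. By Lemma~\ref{lem:order} this is the
transitive closure.

For a cap, let $f$ and $g$ be distinct gaps of the new module. If $f$ is the
identified gap, represent it by $h^-$; if $g$ is, represent it by $h^+$. By
Lemma~\ref{lem:order}, the transitive closure relates $f$ to $g$ exactly when,
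in the old module,
\begin{equation}
\label{eq:cap}
f\preceq g,\quad\text{or}\quad
(f\preceq h^- \text{ and } h^+\preceq g),\quad\text{or}\quad
(f\preceq h^+ \text{ and } h^-\preceq g).
\end{equation}
Let $C=\{p,q\}$. Suppose first that $C\subseteq[f,g]$. Merge each of
$A=[f,h^-]$, $C$, $B=[h^+,g]$, and $K=[g,f]$. After capping, the interval from
$f$ to $g$ is $AB$. By Lemma~\ref{lem:merge}, it is closed exactly when
neither $A$ nor $B$ reaches $K$. Lemma~\ref{lem:four}(a) turns this
into~(\ref{eq:cap}).

Otherwise, merge each of $K=[f,g]$, $A=[g,h^-]$, $C$, and $B=[h^+,f]$. After
capping, $K$ is closed exactly when it reaches neither $A$ nor $B$.
Lemma~\ref{lem:four}(b) turns this into~(\ref{eq:cap}).
\end{pf}

\subsection{Barriers}

Let $M$ be a module with terminals $s$ and $t$. Discard the connected
components that do not contain $s$, and answer ``no'' if $t$ is discarded.
The drawing and the two terminal links cut the disk into faces. The two gaps
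of $M$ lie in different faces $L$ and $R$, named so that $[L,R]=\{s\}$.

Each gap of each gadget also lies in a face. The \emph{barrier graph} has the
faces as nodes. It has an arc from the face of $f$ to the face of $g$ whenever
$f\preceq g$ in one gadget taken alone. A \emph{barrier} is a directed path
from $L$ to $R$. Unlike an ordinary cut, it may cross itself inside a gadget.

\begin{theorem}
\label{thm:barrier}
For a transitive flat kit, $s\rt t$ in $M$ if and only if $M$ has no barrier.
\end{theorem}
\begin{pf}
Cut every edge of $M$ in the middle. Each resulting part is a module: either a
gadget, or a junction with some terminals. For a junction, $\preceq$ is
equality. Call the gaps of the parts \emph{corners}, and form the directed
graph of their relations $\preceq$.

Reassemble $M$ along a spanning tree, starting from the junction of $s$. Each
tree edge is restored by a juxtaposition followed by a cap. A thin
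neighborhood of the tree is a disk, and the other edges are disjoint arcs
outside it. None of these arcs encloses a terminal link, since the links run
to the outer circle. So an innermost arc joins consecutive terminals, and is
restored by a cap. Repeat until all edges are restored.

As we go, identify corners in the directed graph whenever the gaps containing
them are identified. By Lemma~\ref{lem:glue} and induction, $\preceq$ on the
gaps of the current module is always reachability in this graph. Restoring an
edge identifies the two corners on each of its sides, if they were not already
identified. Since $M$ is connected, the final classes of corners are its
faces, and the final graph is the barrier graph, up to loops. So a barrier
exists exactly when $\{s\}$ is closed, that is, when $s\nrt t$.
\end{pf}

\subsection{Complete Classification}

\begin{theorem}
\label{thm:main}
Let a finite set of gadgets contain the Locking Door and be closed under
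mirror image. In 2D, let the start and goal lie on the outer boundary. Exactly
one of the following holds.
\begin{enumerate}
\item The kit is static. Its 2D and 3D problems are in NL.
\item The kit is transitive but not static. Its 2D problem is in NL, and its
3D problem is NP-hard.
\item The kit builds the XOR Crossover. Its 2D and 3D problems are NP-hard.
\end{enumerate}
The problems placed in NL can also be solved in linear time.
\end{theorem}
\begin{pf}
By Lemma~\ref{lem:xor} the three cases partition the kits. Case~1 is a search
of the static graph, and case~3 is Theorem~\ref{thm:hard}.

In case~2 the kit is flat by Theorem~\ref{thm:static}, so
Theorem~\ref{thm:barrier} applies. The relations $\preceq$ of its gadgets form
a fixed finite table. The barrier graph can therefore be constructed, by
tracing faces, in linear time or in logarithmic space. Absence of a path can
be tested in linear time, and is in NL because NL is closed under
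complement~\cite{Imm88,Sze88}.

For the 3D problem in case~2, add to the kit a free crossover, made of two
independent tunnels that cross and are always open. The enlarged kit is
neither flat nor static. By Theorem~\ref{thm:static} it is not transitive, so
its 2D problem is NP-hard. Removing the free crossovers, and identifying the
junctions they connected, turns each instance into an equivalent 3D instance
over the original kit.
\end{pf}

If each gadget allows only boundedly many traversals, the NP-hard problems are
NP-complete. It is also enough that the gadgets build the door, since adding a
gadget that they build does not change either complexity. This is a mild
demand. For example, every tunnel gadget with an acyclic state graph and at
least one transition yields, from a suitable state, a single-use passage,
directed or not~\cite{DHL20}. Placing one at each end of any one-way tunnel
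gives a door.

\section{Tunnel Gadgets}
\label{sec:tunnel}

Transitivity quantifies over all modules. For tunnel gadgets it can be checked
one gadget at a time.

In a \emph{tunnel gadget} the ports are paired, and every traversal runs from
a port to its partner. A traversal is \emph{open} in a state if it can be made
from that state, and a tunnel is open if one of its two traversals is. A
\emph{distant opening}~\cite{DHL20} is a transition along one tunnel that
opens a previously unavailable traversal of another.

A \emph{route} for a state is a sequence of traversals, open in that state,
along distinct tunnels. It is \emph{passable} if from that state the robot can
make them in order, where it may go back and forth in a tunnel before moving
on to the next. A route is a \emph{meander} if some simple curve, with both
ends on the boundary of a surrounding disk, passes through the gadget by
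exactly these traversals in this order.

\begin{theorem}
\label{thm:tunnel}
Let a kit consist of finite-state tunnel gadgets, each available in all of its
states.
\begin{enumerate}
\item It is static if and only if it has no distant opening and every route is
passable.
\item It is transitive if and only if it is static or satisfies all of the
following: there is no distant opening, no state has two open tunnels that
cross, and every meander is passable.
\end{enumerate}
In particular, one can decide which case of Theorem~\ref{thm:main} holds.
\end{theorem}
\begin{pf}
First, a distant opening violates transitivity. Suppose $a\to a'$ opens
$b\to b'$, and start in the state before that transition. If the tunnels do
not cross, merge $A=\{a,a'\}$; then $A,b,b'$ contradict
Lemma~\ref{lem:merge}. If they cross, none of $a,b,a'$ reaches $b'$, but
$\{a,b,a'\}$ is not closed. Lemma~\ref{lem:three} would make $\{a,b\}$ closed,
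yet $a\rt a'$.

So assume there is no distant opening. Then the first traversal that a walk
makes in any tunnel was open initially. Hence walks reach only junctions that
are reachable in the static graph.

(1) If the kit is static, connect the traversals of a route by doors. The
resulting static path shows that the route is passable. Conversely, a simple
static path restricts to a route in each gadget, so the robot can follow it if
all routes are passable.

(2) Let the kit be transitive but not static. It is flat, so open tunnels do
not cross. We show by induction on length that meanders are passable. Put
doors on the arcs connecting the traversals of a meander of length at least
two, and call its ends $x$ and $z$. An outermost connecting arc can be linked
to a terminal $y$. This splits the curve into two shorter meanders, so
$x\rt y$ and $y\rt z$. Hence $x\rt z$, and the meander is passable.

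Conversely, suppose the three conditions hold. A simple static path between
terminals of a module can be drawn as a simple curve, because open tunnels do
not cross. It restricts to a meander in each gadget, so the robot can follow
it. Thus $\rt$ agrees with static reachability on terminals, and is
transitive.

Finally, each state has finitely many routes, and each condition is a finite
check.
\end{pf}

\section{Hard in 3D, Easy in 2D}
\label{sec:examples}

\subsection{Parallel and Switch Gadgets}

The \emph{Parallel} gadget has ports $a,a',b',b$ in cyclic order. It allows
one traversal in all, either $a\to a'$ or $b\to b'$. It differs from the XOR
Crossover only in the order of its ports.

The \emph{Switch} has ports $a,c,b,d$ in cyclic order. The entrances $a$ and
$b$ may each be used once. The first visit must leave at $c$, and the second
at $d$.

Neither gadget is static. In the Parallel gadget, joining $a'$ to $b$ gives a
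static path from $a$ to $b'$ but no walk. In the Switch, joining $c$ to $b$
gives a walk from $a$ to $d$ but no static path. The algorithm below combines
face potentials for planar flows~\cite{Has81,KNK93} with flow certificates
like those used for switching graphs~\cite{DGK17}.

\begin{theorem}
\label{thm:flow}
The door together with the Parallel gadget, the Switch, or both, is a
transitive kit. Its 3D problem is NP-complete. Its planar mazes can be solved
in polynomial time wherever the start and goal lie.
\end{theorem}
\begin{pf}
For a walk from $s$ to $t\ne s$, let $n(p)$ be the number of entries minus the
number of exits at port $p$. These integers sum to $0$ over the ports of a
gadget. Over the ports at a junction they sum to $1$ at $s$, to $-1$ at $t$,
and to $0$ elsewhere. They also satisfy:
\[
\begin{array}{ll}
\text{door } a\to b: & 0\le n(a)\le1;\\
\text{Parallel:} & n(a)\ge0,\quad n(b)\ge0,\quad n(a)+n(a')=0,\quad
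n(a)+n(b)\le1;\\
\text{Switch:} & n(c)\ge-1,\quad n(d)\le0,\quad n(a)+n(c)\le0,\quad
n(b)+n(c)\le0.
\end{array}
\]
Call any integer solution a \emph{flow}. At a Switch the conditions imply
$0\le -n(d)\le n(a),n(b)\le -n(c)\le1$. So a flow uses no port of the Switch,
or one entrance and $c$, or all four ports.

Every flow yields a walk. Start at $s$ and follow unused units of flow. At a
Switch with all four ports in use, leave at $c$ the first time and at $d$ the
second. All these traversals are legal, and by conservation the robot can get
stuck only at $t$.

Now let the maze be planar and, without loss of generality, connected. Let
$n_0$ send one unit from $s$ to $t$ along any path of the underlying graph,
ignoring the gadget constraints. Then $n-n_0$ is a circulation. The integer
circulations are exactly the differences $\varphi(g)-\varphi(f)$, where
$\varphi$ is an integer function on faces, and $f$ and $g$ are the faces
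before and after the port. Each displayed constraint bounds a sum over an
interval of ports. That sum telescopes to a difference of two values of
$\varphi$, plus a constant. So we have a system of difference constraints,
which the Bellman--Ford algorithm solves.

For transitivity, take terminals with $x\rt y$ and $y\rt z$, and keep only
their component. Extend the two flows along the terminal links, so that each
is given by a potential with $n_0=0$. Consider the three outer faces, between
$x$ and $y$, between $y$ and $z$, and between $z$ and $x$. Up to a common
choice of sign, the two potentials can be normalized to $(1,0,0)$ and
$(0,1,0)$ on these faces. Their pointwise maximum satisfies the same
difference constraints and has values $(1,1,0)$. It describes a flow from $x$
to $z$.

The kit is thus in case~2 of Theorem~\ref{thm:main}. Its gadgets allow at most
two traversals each, so the 3D problem is NP-complete.
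\end{pf}

\subsection{Starting in the Interior}

The conclusions in cases 1 and 3 of Theorem~\ref{thm:main} persist when $s$
and $t$ may lie anywhere. Case~2 is different, because a robot that starts in
the interior can travel in a spiral.

A \emph{Comparison} gadget has six tunnels side by side, all directed the same
way. They form an upper and a lower group, each numbered $1,2,3$. The robot
may make at most one traversal in each group. In the \emph{equal} version the
two numbers used must agree, and in the \emph{unequal} version they must
differ.

\begin{theorem}
\label{thm:spiral}
The door and the Comparison gadgets, with their mirror images, form a
transitive kit. Solving its planar mazes is NP-complete if the start may lie
in the interior.
\end{theorem}
\begin{pf}
A meander uses at most one tunnel. Otherwise, a segment across the gadget
between two consecutive used tunnels would join the left side of the curve to
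its right side without crossing it. So Theorem~\ref{thm:tunnel} gives
transitivity, even with all states added to the kit.

Membership in NP is clear. For hardness we reduce from 3-coloring of planar
graphs~\cite{GJS76}. Represent the graph as a minor of a grid of polynomial
size, for example from a visibility representation~\cite{TT86}. Mark the grid
edges within each branch set ``equal,'' and mark one grid edge ``unequal'' for
each edge of the graph. Turn the grid by $45^\circ$, so that its vertices lie
in horizontal rows and its edges join adjacent rows.

Replace each row by a left-to-right series of cells, one per vertex, laid like
bricks. A cell consists of three parallel strands between two junctions, each
with a door. For each marked edge, lead the strands of its two cells through a
Comparison gadget of the marked kind. Connect the right end of each row to the
left end of the next by a curve around the top of the picture. These curves
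are nested, so the maze is planar. Put $s$ at the left end of the first row
and $t$ at the right end of the last. A walk from $s$ to $t$ chooses one
strand, that is, one color, in every cell. The choice is legal exactly when it
respects all marks.
\end{pf}

\section{Summary}

Table~\ref{tab:results} places the results beside the earlier classifications.
Boldface entries are proved here. All of them concern kits, so the Locking
Door and mirror images are assumed.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|c|c|l|}
\hline
\emph{Gadgets} & \emph{Dim} & \emph{Start, goal} & \emph{Complexity}\\
\hline\hline
reversible determ.\ tunnel & 2D, 3D & anywhere &
NL or PSPACE-compl.~\cite{DHL20}\\ \hline
acyclic tunnel & 3D & anywhere & NL or NP-complete~\cite{DHL20}\\
\hline\hline
static kit & 2D, 3D & anywhere & {\bf NL}\\ \hline
any other kit & 3D & anywhere & {\bf NP-hard}\\ \hline
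transitive kit & 2D & boundary & {\bf NL}\\ \hline
any other kit & 2D & boundary & {\bf NP-hard}\\ \hline
door, Parallel, Switch & 2D & anywhere & {\bf P}\\ \hline
door, Comparison & 2D & anywhere & {\bf NP-complete}\\
\hline\hline
transitive kits in general & 2D & anywhere & not classified\\ \hline
\end{tabular}
\caption{Motion planning through gadgets.}
\label{tab:results}
\end{table}

For a planar puzzle with corridors, junctions, a Locking Door, and mirror
symmetry, a single failure of transitivity is now a complete proof of
NP-hardness. If the puzzle is made from finitely many gadgets and is played
from boundary to boundary, then unless $\mathrm{P}=\mathrm{NP}$ it cannot be
NP-hard in any other way.

Three questions remain. The first is the last line of the table: which
transitive kits stay tractable when the start is in the interior?
Theorems~\ref{thm:flow} and~\ref{thm:spiral} give a polynomial example and an
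NP-complete one. The second is whether transitivity is decidable for
finite-state gadgets without tunnels. The third is what happens without mirror
images, on which Lemma~\ref{lem:xor} depends. Puzzles with a handedness may
provide further tractable cases.

\end{document}
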